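\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{Learning Rates Chosen in Hindsight Do Not Accelerate\\ Smooth Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online-to-nonconvex conversion uses gradient alignment to learn the update direction. The recent GALA framework uses the same signal to learn only the learning rate. We determine the worst-case power of the second approach for finding $(\delta,\eps)$-Goldstein stationary points of $L$-smooth functions with initial gap $\Delta$. We allow every nonnegative learning rate sequence, even one chosen with full knowledge of the objective and of all future samples. Without momentum, the complexity is $\Theta(L\Delta\eps^{-2}+L\Delta\sigma^2\eps^{-4})$ for every $\delta\le\Delta/(4\eps)$, so a constant learning rate is optimal. With momentum parameter $\alpha$ and $\delta\ge\eps/(\alpha^2L)$, it is $\Theta(\alpha L\Delta\eps^{-2})$ when $\alpha\sigma^2/\eps^2$ is below an absolute constant. It jumps to $\widetilde\Theta(L\Delta\sigma^2\eps^{-4})$ when this ratio is above another. In both regimes, learning rates drawn before the run attain the bound. The proof constructs a single smooth function that is hard for all learning rate sequences at once. Without momentum, every sequence needs $\Omega(T)$ steps on it, where $T=L\Delta/\eps^2$, while learning the direction takes $\bigO(\log T)$ steps.
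\end{abstract}

\section{Introduction}

Much of the work on stochastic optimization keeps the update direction of a standard optimizer and tries to improve its learning rate. Jiang, Kavis and Mokhtari~\cite{gala} give this idea an online learning formulation, called GALA. They start from the fact that the decrease of the objective in one step equals the expected alignment between the step and a gradient sampled along it. Cutkosky, Mehta and Orabona~\cite{o2nc} used this identity to learn the \emph{direction} of each step, and obtained rates that do not depend on the smoothness constant at all. GALA uses it to learn one \emph{scalar} per step.

How much of the power of direction learning survives this restriction? There are reasons for optimism. Learning rates alone accelerate gradient descent on convex functions~\cite{silver} and on nonconvex functions with a Lipschitz Hessian~\cite{hejiang,liuzeng}. An answer for general smooth functions has to deal with three issues.
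\begin{enumerate}
\item \textbf{The criterion.} For finding a point with a small gradient, tuned SGD is already optimal among all first-order methods~\cite{carmon,arjevani}. That criterion cannot tell the two approaches apart. We use Goldstein stationarity, the criterion of~\cite{o2nc}, for which much faster methods exist.
\item \textbf{The learner.} A rule may use alignments, curvature estimates, line searches and randomness. To cover all rules, the hard function should be fixed before the learning rates are chosen.
\item \textbf{The smoothness constant.} A tight bound must grow linearly in $L$. The hard function therefore cannot use finer features for each additional step. It must resist every mixture of short and long steps with a single bound on its curvature.
\end{enumerate}

\paragraph{Our contributions:} We characterize the best complexity that any choice of nonnegative learning rates can achieve.
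\begin{enumerate}
\item For momentum parameter $\alpha\in(0,1]$, we construct one $L$-smooth function on which every learning rate sequence needs $\Omega(\alpha L\Delta/\eps^2)$ steps (Theorem~\ref{thm:main}). The case $\alpha=1$ is gradient descent, where the rate $1/L$ matches this bound. This is our main result.
\item The same function separates learning the rate from learning the direction exponentially, both for stationarity and for decreasing the objective (Corollary~\ref{cor:sep}).
\item If $\alpha\sigma^2\gtrsim\eps^2$, momentum and learning rates together improve on constant-rate SGD by at most a squared logarithm. For fixed $\alpha$ they gain at most a constant (Theorem~\ref{thm:noise}).
\item If $\alpha\sigma^2\lesssim\eps^2$, learning rates that ignore the trajectory match the first lower bound (Theorem~\ref{thm:upper}). The complexity thus jumps by a factor of about $\alpha^{-2}$ across the threshold.
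\end{enumerate}
These results are consistent with the aim of~\cite{gala}, which is to reach the performance of a tuned optimizer without tuning. They show that, in the worst case, no better learner can go beyond that aim.

\subsection{Related work}

\paragraph{Learning rate adaptation.} Hypergradient descent~\cite{baydin}, surrogate losses~\cite{zhuang,gala} and online scaling~\cite{osgm} select learning rates from observed gradients. Parameter-free methods~\cite{attia,khaled,zhao} match tuned SGD up to logarithmic factors and lower-order terms. We ask whether tuned SGD is the right benchmark when learning rates may vary arbitrarily.

\paragraph{Acceleration by learning rates.} The silver schedule~\cite{silver} converges at rate $\bigO(T^{-1.27})$ on smooth convex functions. Lower bounds for predetermined schedules appear in~\cite{machen,yeliu,jeong}, where the hard function is chosen after the schedule. With a Lipschitz Hessian, adaptive learning rates give the accelerated complexity $\eps^{-7/4}$~\cite{hejiang,liuzeng}. Our theorem shows that some structure beyond smoothness is necessary for a speedup of this kind, even under a criterion for which momentum does accelerate.

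\paragraph{Goldstein stationarity.} Dimension-free rates for Goldstein's criterion~\cite{goldstein} were first proved in~\cite{zhang20} and improved in~\cite{o2nc}. Zhang and Cutkosky~\cite{zhangcut} analyzed momentum with exponentially distributed step lengths. Our upper bound is a short combination of their device with a Nesterov-type gradient step, in the spirit of continuized acceleration~\cite{even,hermant}. Its role here is to show that the lower bound is tight.

\paragraph{Lower bounds.} The bounds in~\cite{carmon,arjevani,o2nc,kornowski} apply to all first-order methods, so they cannot exceed what direction learning achieves. Jordan et al.~\cite{jordan} prove lower bounds for deterministic methods with a highly nonsmooth function fitted to one trajectory. Drori and Shamir~\cite{drori} treat SGD under the gradient norm criterion, including a class of adaptive rules, with a function built for the given rule. We borrow the idea of a chain from~\cite{carmon}, Bernoulli noise from~\cite{arjevani}, and a hidden descent direction from~\cite{jordan}. The new ingredient is a mechanism that controls all reachable points with bounded curvature.

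\section{Preliminaries}

We minimize a differentiable function $F$ on $\X=\reals^d$ or $\X=\ell_2$, starting from $x_0$. An oracle returns $g(x;\xi)$, and the samples $\xi_0,\xi_1,\dots$ are i.i.d.

\begin{assumption}\label{as:smooth}
$\nabla F$ is $L$-Lipschitz, and $F(x_0)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}\label{as:var}
For every $x$, $\E[g(x;\xi)]=\nabla F(x)$ and $\E\|g(x;\xi)-\nabla F(x)\|^2\le\sigma^2$.
\end{assumption}

For a momentum parameter $\alpha\in(0,1]$ and $m_{-1}=0$, we study the update
\begin{equation}\label{eq:update}
g_t=g(x_t;\xi_t),\qquad m_t=(1-\alpha)m_{t-1}+\alpha g_t,\qquad x_{t+1}=x_t-\eta_tm_t-\gamma_tg_t,
\end{equation}
with learning rates $\eta_t,\gamma_t\ge0$. It includes SGD, the heavy ball method and Nesterov's method. Normalization and norm clipping of the update only change the learning rates. In particular, \eqref{eq:update} includes Algorithm~1 of~\cite{gala} and the normalized momentum update analyzed there. Our lower bounds also hold with their initialization $m_0=g_0$.

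The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

\subsection{Background: Goldstein stationarity}

Define
\[
\|\nabla F(x)\|_\delta=\inf\bigl\{\|v\|: v\in\operatorname{conv}\{\nabla F(y):\|y-x\|\le\delta\}\bigr\}.
\]
A point is \emph{$(\delta,\eps)$-stationary} if $\|\nabla F(x)\|_\delta\le\eps$. The requirement weakens as $\delta$ grows. For $\delta\le\eps/L$ it implies $\|\nabla F(x)\|\le2\eps$. For $\delta>\Delta/\eps$ it holds at $x_0$, since otherwise $F$ would decrease at rate $\eps$ along a segment of length $\delta$.

We use two known upper bounds. SGD with a tuned constant learning rate satisfies
\begin{equation}\label{eq:gl}
\frac1T\sum_{t<T}\E\|\nabla F(x_t)\|^2=\bigO\Bigl(\frac{L\Delta}{T}+\sigma\sqrt{\frac{L\Delta}{T}}\Bigr)
\end{equation}
under our assumptions~\cite{ghadimi}. If $F$ is also $G$-Lipschitz and gradients are exact, the direction-learning method of~\cite{o2nc} uses $T$ gradients and returns $\bar x$ with
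\begin{equation}\label{eq:o2nc}
\E\|\nabla F(\bar x)\|_\delta=\bigO\Bigl(\frac{\Delta}{\delta T}+\Bigl(\frac{G^2\Delta}{\delta T}\Bigr)^{1/3}+\frac{G}{\sqrt T}\Bigr).
\end{equation}

\section{Learning rate selection in hindsight}

To treat all learners together, we study the set of points that learning rates can reach. An \emph{$\alpha$-trajectory} of $F$ is a sequence that starts at $x_0$ and satisfies
\begin{equation}\label{eq:traj}
x_{t+1}=x_t-\sum_{j\le t}c_{t,j}\nabla F(x_j),\qquad c_{t,j}\ge0,\qquad c_{t,t}\ge\alpha\sum_{j\le t}c_{t,j}.
\end{equation}
We call $\sum_jc_{t,j}$ the \emph{step size}. With exact gradients, every run of~\eqref{eq:update} is an $\alpha$-trajectory. So is every run with varying momentum parameters $\alpha_t\ge\alpha$.

We want all reachable gradients to have a common component, so that averaging cannot make them small. We call this direction the \emph{clock}. The difficulty is that a long step moves the clock far, and we must prevent it from decreasing the function.

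Our solution makes each gradient write a \emph{mark} at the current clock reading. The height of the mark is proportional to the weight given to that gradient. The function contains a term, the \emph{reader}, that is roughly a maximum over the marks of
\[
\text{height of the mark}\;-\;\beta\cdot(\text{distance the clock has moved since it was written}).
\]
The reader has slope $-\beta$ along the clock. A step of size $\eta$ moves the clock by about $\beta\eta$, which lowers the reader by $\beta^2\eta$. It also writes a new mark of height at least of order $\alpha\eta$. If $\beta\ll\sqrt\alpha$, the new mark repays the loss.

Short steps must decrease any smooth function. We supply this decrease by a \emph{chain} that releases a bounded amount per step. A final block, the \emph{ruler}, records progress along the chain at all dyadic scales and keeps the Lipschitz constant small. The next lemma is the rigorous form of this outline; see Appendix~\ref{app:core}.

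\begin{lemma}\label{lem:core}
Let $\alpha\in(0,1]$, let $n\ge1$ be an integer, and put $J=\lceil\log_2(n+2)\rceil$. There are a differentiable $H:\ell_2\to\reals$, a point $x_0$ and a unit vector $u$ with the following properties. Let $\R$ consist of the points $x_0,\dots,x_n$ of all $\alpha$-trajectories of $H$. For $x,x'\in\R$ and $D=\|x-x'\|$:
\begin{enumerate}[(a)]
\item $\|\nabla H(x)\|\le C$ and $\langle\nabla H(x),u\rangle\ge c\sqrt\alpha$;
\item $H(x)\ge H(x_0)-Cn$;
\item with $\rho=C\min\{D,\sqrt J\}$,
\begin{equation}\label{eq:whitney}
|H(x')-H(x)-\langle\nabla H(x),x'-x\rangle|\le\rho D,\qquad \|\nabla H(x')-\nabla H(x)\|\le\rho.
\end{equation}
\end{enumerate}
If step sizes are at most $\bar\eta$, these points and their gradients lie in a fixed subspace of dimension $\bigO(n+n^2\bar\eta)$.
\end{lemma}

Lemma~\ref{lem:core} controls gradients only on $\R$, whereas Goldstein stationarity involves whole balls. We therefore keep the values and gradients on $\R$ and redefine the function elsewhere, using one extra coordinate $z$. The proof is in Appendix~\ref{app:ext}.

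\begin{lemma}\label{lem:ext}
Let $H:\X\to\reals$ be differentiable and bounded below on a nonempty set $\R$, and let $u$ be a unit vector. Suppose that $\|\nabla H\|\le\Lambda$ and $\langle\nabla H,u\rangle\ge\beta>0$ on $\R$, and that~\eqref{eq:whitney} holds on $\R$ with $\rho=\min\{MD,\Lambda\}$. Then there is a $4\Lambda$-Lipschitz function $\widetilde F$ on $\X\times\reals$, with $12M$-Lipschitz gradient, such that:
\begin{enumerate}[(a)]
\item $\widetilde F(x,0)=H(x)$ and $\nabla\widetilde F(x,0)=(\nabla H(x),0)$ for $x\in\R$;
\item $\langle\nabla\widetilde F,(u,1)\rangle\ge\beta$ everywhere;
\item $\widetilde F(x,z)\ge\inf_\R H+\beta z-\Lambda^2/M$ everywhere.
\end{enumerate}
\end{lemma}

\begin{remark}
Lemma~\ref{lem:ext} is a variant of the $C^{1,1}$ extension theorem of Wells and Le Gruyer~\cite{wells,legruyer} in which gradients are confined to a convex set. Its proof uses the envelope idea of~\cite{bernard,azagra}. The ruler is inspired by Bourgain's embedding of trees into Hilbert space~\cite{bourgain}.
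\end{remark}

\section{Complexity analysis}

Rescaling and truncating the function above gives our main theorem. The proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1]$ and $L,\Delta,\eps>0$ satisfy $B:=\alpha L\Delta/\eps^2\ge C$, and put $n=\lfloor cB\rfloor$. There are $F:\ell_2\to\reals$ and $x_0$ satisfying Assumption~\ref{as:smooth}, with $F(x_0)=0$ and $\inf F=-\Delta$, such that the following holds. For every $\alpha$-trajectory and every $x\in x_0+\operatorname{span}\{\nabla F(x_0),\dots,\nabla F(x_n)\}$,
\begin{equation}\label{eq:fail}
F(x)\ge-\frac\Delta8\qquad\text{and}\qquad\|\nabla F(x)\|_\delta>\eps\quad\text{for all }\delta\le\frac{\Delta}{4\eps}.
\end{equation}
In addition:
\begin{enumerate}[(i)]
\item $F$ is $C\eps\sqrt{\alpha^{-1}\log B}$-Lipschitz, and $\|\nabla F(x_t)\|\le C\eps/\sqrt\alpha$ for $t\le n$.
\item There is a unit vector $\bar u$ with $\langle\nabla F,\bar u\rangle\ge\sqrt2\,\eps$ wherever $F>-3\Delta/4$.
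\item If step sizes are at most $\eta^{\max}$, then $\ell_2$ can be replaced by $\reals^d$ with $d=\bigO(B+B^2L\eta^{\max})$.
\end{enumerate}
\end{theorem}

The function is chosen before the trajectory. The theorem therefore covers every rule for selecting nonnegative learning rates, whatever information it uses, and every way of averaging the iterates. By~(ii), the function has no stationary points in the region that matters: one fixed direction descends throughout it. Direction learning exploits this quickly.

\begin{corollary}\label{cor:sep}
Let $F$ be the function of Theorem~\ref{thm:main} for $\alpha=1$, and let $\delta=\Delta/(4\eps)$. Gradient descent with any nonnegative learning rates needs $\Omega(B)$ steps to reach a $(\delta,\eps)$-stationary point or to halve the gap. With probability at least $3/4$, the method of~\cite{o2nc} does the former with $\bigO(\log B)$ gradients and the latter with $\bigO(\log^{3/2}B)$ gradients.
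\end{corollary}

\begin{proof}
The lower bounds are~\eqref{eq:fail}. Take $G=C\eps\sqrt{\log B}$. By~\eqref{eq:o2nc} and Markov's inequality, $\bigO(G^2/\eps^2)$ gradients suffice for radius $\Delta/(4\eps)$, and $\bigO(G^3/\eps^3)$ suffice for radius $\Delta/(4G)$. If $F(x)>-\Delta/2$, then $F>-3\Delta/4$ on the ball of radius $\Delta/(4G)$ around $x$. By~(ii), such an $x$ is not $(\Delta/(4G),\eps)$-stationary.
\end{proof}

The bound in Theorem~\ref{thm:main} improves as the memory $1/\alpha$ grows. Noise removes this improvement unless the memory is long enough to average it below $\eps$. The proof is in Appendix~\ref{app:noise}.

\begin{theorem}\label{thm:noise}
Suppose that $\alpha\sigma^2\ge C\eps^2$ and $L\Delta\ge C\eps^2$, and put $\kappa=\min\{1/\alpha,\,4\log(L\Delta/\eps^2)\}$. There are a function on $\ell_2$ and an oracle satisfying Assumptions~\ref{as:smooth} and~\ref{as:var}, with $F(x_0)=0$, and an integer
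\[
T\ge\frac{c}{\kappa^2}\cdot\frac{L\Delta\sigma^2}{\eps^4},
\]
such that the following event has probability at least $3/4$. For all nonnegative learning rates in~\eqref{eq:update} simultaneously, \eqref{eq:fail} holds on the affine hull of $x_0,\dots,x_T$. For any prescribed upper bound on the learning rates, the dimension can be taken finite.
\end{theorem}

Below the noise threshold, Theorem~\ref{thm:main} is matched by learning rates that never look at the trajectory. The proof is in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:smooth} and~\ref{as:var} hold, with $\alpha\sigma^2\le c\eps^2$ and $\eps/(\alpha^2L)\le\delta\le\Delta/\eps$. Run~\eqref{eq:update} with
\[
\gamma_t=\frac1L,\qquad\eta_t=\lambda_t\,\frac{1-\alpha}{\alpha L},\qquad\lambda_t\sim\mathrm{Exp}(1)\ \text{independently}.
\]
If $T\ge C\alpha L\Delta/\eps^2$, then a uniformly random point among $x_0,\dots,x_{T-1}$ is $(\delta,\eps)$-stationary with probability at least $3/4$.
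\end{theorem}

To combine these results, define the \emph{hindsight complexity} $T^\star$. It is the least $T$ such that, on every instance, with probability at least $1/2$ there exist nonnegative learning rates for which~\eqref{eq:update} reaches a $(\delta,\eps)$-stationary point within $T$ steps. Assume $\alpha L\Delta\ge C\eps^2$ and $\eps/(\alpha^2L)\le\delta\le\Delta/(4\eps)$. The three theorems and~\eqref{eq:gl} give
\begin{equation}\label{eq:law}
T^\star=\begin{cases}
\Theta\bigl(\alpha L\Delta/\eps^2\bigr)&\text{if }\alpha\sigma^2\le c\eps^2,\\[3pt]
\widetilde\Theta\bigl(L\Delta\sigma^2/\eps^4\bigr)&\text{if }\alpha\sigma^2\ge C\eps^2,
\end{cases}
\end{equation}
where $\widetilde\Theta$ hides only the factor $\kappa^2$. If $\alpha$ is a fixed constant, the two lower bounds and~\eqref{eq:gl} give $T^\star=\Theta(L\Delta\eps^{-2}+L\Delta\sigma^2\eps^{-4})$ for all $\sigma\ge0$ and all $\delta\le\Delta/(4\eps)$.

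\section{Conclusion}

We determined how fast scalar learning rates can drive SGD with momentum to a Goldstein stationary point of a smooth function. The answer~\eqref{eq:law} depends on the momentum and the noise. Knowing the objective and all future samples improves it by at most a constant in one regime and a squared logarithm in the other. Worst-case acceleration has to come from the direction.

The lower bounds are high-dimensional, and they use $\ell_2$ when learning rates are unbounded. They do not cover negative or coordinate-wise learning rates, and so do not apply to Adam. We do not know whether the factor $\kappa^2$ is necessary. For small $\alpha$, our matching upper bound uses both learning rates in~\eqref{eq:update}; the case $\gamma_t=0$ obeys the same lower bound but may be slower still.

\newpage
\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:core}}\label{app:core}

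We first define $H$. We then analyze the chain and the clock along one trajectory, and finally compare points on different trajectories. The construction has a small absolute constant $a>0$. Until Section~\ref{app:compare}, the constants $c$ and $C$ do not depend on $a$, and we take $a$ small enough for each of the finitely many inequalities that require it.

Fix a $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi'>0$ on $(0,1)$ and $\chi(1-t)=1-\chi(t)$. Define
\[
\psi(t)=\int_0^t\chi(t')\,dt',\qquad\phi(t)=\cos\bigl(\tfrac\pi2\chi(|t|)\bigr),\qquad\theta(t)=t-\psi(t-1)+\psi(-t-1).
\]
These functions are smooth, with bounded first and second derivatives. Moreover:
\begin{itemize}
\item $0\le\psi(t)\le\max\{t,0\}$, and $\psi'=1$ on $[1,\infty)$.
\item $\theta$ is bounded, $0\le\theta'\le1$, and $\theta(t)=t$ on $[-1,1]$.
\item $\phi\ge0$ vanishes outside $(-1,1)$ and is at least $1/\sqrt2$ on $[-\frac12,\frac12]$. For $t\ge0$, the vector $\varphi(t)=(\phi(t-r))_{r=0,1,\dots}$ has norm one, so $\langle\varphi(t),\varphi'(t)\rangle=0$.
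\end{itemize}

\subsection{Construction}

\paragraph{The chain.} For $p=(p_0,\dots,p_{n+2})$, define the \emph{level}
\[
N(p)=\sum_{k=0}^{n+1}h(p_k,p_{k+1}),\qquad h(v,w)=\chi(w)+\tfrac14\bigl(1-\chi(w)\bigr)\bigl(\chi(v/4)+w\chi(v-1)\bigr).
\]
We say that $p$ has \emph{front} $k$ if $p_0,\dots,p_k\ge1$, $p_{k+1}\in[0,1)$, and all later entries are zero.

\begin{lemma}\label{lem:chain}
On the nonnegative orthant, $N$ is nondecreasing in each coordinate and $\nabla N$ is $C$-Lipschitz. If $p$ has front $k\le n$, then $k\le N(p)\le k+2$, the gradient $\nabla N(p)$ is supported on $\{k,k+1\}$, and its largest entry lies in $[c_0,C]$ for an absolute constant $c_0>0$.
\end{lemma}

\begin{proof}
We have $h=1$ and $\nabla h=0$ when $w\ge1$. For $v\ge0$ and $w\in[0,1]$, we have $0\le h\le1$ and
\begin{align*}
\partial_vh&=\tfrac14(1-\chi(w))\bigl(\tfrac14\chi'(v/4)+w\chi'(v-1)\bigr)\ge0,\\
\partial_wh&=\chi'(w)\bigl(1-\tfrac14\chi(v/4)-\tfrac w4\chi(v-1)\bigr)+\tfrac14(1-\chi(w))\chi(v-1)\ge0.
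\end{align*}
The Hessian of $N$ is tridiagonal with bounded entries. This proves the first claim.

At front $k$, the first $k$ summands equal one and those after index $k+1$ equal zero. All of these have zero gradient. Also $\partial_wh(p_{k+1},0)=0$. This gives the range of $N$ and the support of $\nabla N$, whose entries are bounded.

For the lower bound there are three cases. If $p_{k+1}\ge\frac12$, then $\partial_{k+1}N\ge\chi'(p_{k+1}/4)/16\ge c$. If $p_{k+1}\le\frac12$ and $p_k\le2$, then $\partial_kN\ge\chi'(p_k/4)/32\ge c$. If $p_{k+1}\le\frac12$ and $p_k\ge2$, then $\partial_{k+1}N\ge\frac18$.
\end{proof}

By monotonicity and smoothness, there is an absolute $c_1\in(0,1]$ such that
\begin{equation}\label{eq:growth}
p'\ge p\ge0,\quad\partial_iN(p)\ge c_0,\quad p'_i\ge p_i+1\qquad\Longrightarrow\qquad N(p')\ge N(p)+c_1.
\end{equation}
We write $\nu=4N/c_1$. In the next three definitions, $N$ is a free real variable.

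\paragraph{The writer.} Let $\tau\in\reals$ be the clock reading, and let $q=(q_{i,r})_{i,r\ge0}$ be square summable. We call $q_{i,r}$ cell $r$ of \emph{tape} $i$. Set
\[
W(N,q,\tau)=\sum_{i,r\ge0}\phi(\nu-i)\,\phi(\tau-r)\,\theta(q_{i,r}).
\]
Near any point only a bounded number of summands are nonzero. Thus $W$ and its first two derivatives are bounded by $C$.

\paragraph{The reader.} Let $V(N,q,\tau)$ be the supremum of the \emph{pieces}
\[
v_*=a^3-a^4\tau,\qquad v_{i,r}=a^2q_{i,r}-a^2\chi(i+2-\nu)-a^4\psi(\tau-r+3)\quad(i,r\ge0).
\]
Each piece and its gradient are $Ca^2$-Lipschitz. Hence $V$, which is finite, is $Ca^2$-Lipschitz, and $V+\frac14\|\cdot\|^2$ is convex. Write $\zeta=(N,q,\tau)$ and define the Moreau envelope
\[
\widehat V(\zeta)=\min_{\zeta'}\bigl\{V(\zeta')+\tfrac12\|\zeta-\zeta'\|^2\bigr\}.
\]
The minimized function is $\frac12$-strongly convex. Its minimizer $\hat\zeta$ is therefore unique and $2$-Lipschitz in $\zeta$, and
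\begin{equation}\label{eq:moreau}
\nabla\widehat V(\zeta)=\zeta-\hat\zeta,\qquad\|\zeta-\hat\zeta\|\le Ca^2,\qquad V-Ca^4\le\widehat V\le V.
\end{equation}
If $V$ is the maximum of finitely many pieces near $\hat\zeta$, then first-order optimality shows that $\nabla\widehat V(\zeta)$ is a convex combination of their gradients at $\hat\zeta$.

\paragraph{The ruler.} Take coordinates $y_{l,b}$ for integers $0\le l<J$ and $0\le b\le2^{-l}(n+2)$. There are $\bigO(n)$ of them. Set
\[
Y(N,y)=\frac1J\sum_{l,b}2^l\,\phi(2^{-l}N-b)\,\theta\bigl(\sqrt J\,2^{-l}y_{l,b}\bigr).
\]
For each $l$, at most two values of $b$ contribute. So $|Y|\le Cn$ and $|\partial_NY|\le C$. The vector $\nabla_yY$ has at most $2J$ nonzero entries, each in $[0,J^{-1/2}]$. The Hessian is bounded by $C$: the entry $\partial_N^2Y$ is bounded, the mixed block has at most $2J$ nonzero entries of size $\bigO(J^{-1/2})$, and the $y$-block is diagonal with bounded entries.

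\paragraph{The function.} A point is $x=(p,y,q,s)$, and its clock reading is $\tau=\sqrt\alpha\,s$. Define
\[
\Phi(N,y,q,\tau)=-N-aY-aW+\widehat V,\qquad H(x)=\Phi\bigl(N(p),y,q,\sqrt\alpha\,s\bigr).
\]
The bounds above show that $\Phi$ and $\nabla\Phi$ are $C$-Lipschitz, and that
\begin{equation}\label{eq:drive}
-\partial_N\Phi\in[\tfrac12,2]\quad\text{everywhere}.
\end{equation}
The starting point $x_0$ has $p=(1,0,\dots,0)$ and all other coordinates zero. The vector $u$ is the negative unit vector in the coordinate $s$.

\subsection{Progress along the chain}

Fix an $\alpha$-trajectory $x_0,\dots,x_n$. We write $p^t,y^t,q^t$ and $N_t,\nu_t,\tau_t,\zeta_t$ for the quantities at time $t$. Then
\[
x_t=x_0-\sum_{j<t}A_{t,j}\nabla H(x_j),\qquad A_{t,j}=\sum_{t'=j}^{t-1}c_{t',j}\ge c_{j,j}.
\]
For fixed $t$, the \emph{weight} of a set of times $j<t$ is the sum of their $A_{t,j}$.

\begin{lemma}\label{lem:weights}
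For each $t\le n$, the vector $p^t$ has a front $k_t\le t$. The quantities $p^t$, $k_t$ and $N_t$ are nondecreasing in $t$. Moreover:
\begin{enumerate}[(i)]
\item The times $j<t$ with $\nu_j\ge\nu_t-3$ satisfy $k_j\ge k_t-2$ and have weight at most $C$.
\item For $1\le k\le k_t$, the times $j<t$ with $k_j\in\{k-1,k\}$ have weight at least $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:drive}, the $p$-part of $-\nabla H(x_j)$ is $\nabla N(p^j)$ times a number in $[\frac12,2]$. By induction and Lemma~\ref{lem:chain}, the step at time $t$ adds to $p^t$ a nonnegative vector supported on indices at most $k_t+1$. So $p^{t+1}$ has front $k_t$ or $k_t+1$, and the first claims follow.

For a time $j$ in~(i), we have $N_t-N_j<c_1\le1$. Hence $k_t\le N_t<k_j+3$. Assign to $j$ an index $i\in\{k_j,k_j+1\}$ with $\partial_iN(p^j)\ge c_0$. At most four indices occur. Fix one, and let $j$ be the first time assigned to it. Then~\eqref{eq:growth} gives $p^t_i-p^j_i<1$. This difference is at least $c_0/2$ times the weight of the times assigned to $i$. The total weight is thus at most $8/c_0$.

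For~(ii), coordinate $k$ has grown from $0$ to at least $1$. Only the stated times contribute to it, and time $j$ contributes at most $CA_{t,j}$.
\end{proof}

\subsection{The clock keeps its speed}

Let $\omega_t$ be the value of $-\partial_\tau\Phi$ at time $t$. Call tape $i$ \emph{open} at time $t$ if $\nu_t\le i+1$, and \emph{closed} otherwise. A closed tape never reopens.

\begin{lemma}\label{lem:clock}
For every $t\le n$:
\begin{enumerate}[(i)]
\item $a^4/2\le\omega_t\le2a^4$ and $V(\zeta_t)\ge ca^3$.
\item $\nabla_q\widehat V(\zeta_t)$ has finitely many nonzero entries. They lie in $(0,a^2]$ and occur only at cells of closed tapes with $q^t_{i,r}>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue by induction, assuming the bounds on $\omega_j$ and part~(ii) for all $j<t$. For such $j$ we have $\tau_{j+1}-\tau_j=\alpha\sum_{j'\le j}c_{j,j'}\omega_{j'}$, which lies in $[0,2a^4c_{j,j}]$ by~\eqref{eq:traj}. Therefore
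\begin{equation}\label{eq:clock}
0\le\tau_{t'}-\tau_j\le2a^4\sum_{j\le j'<t'}A_{t',j'}\qquad(j\le t'\le t).
\end{equation}
With Lemma~\ref{lem:weights}(i) at time $t'$, this gives
\begin{equation}\label{eq:slow}
\nu_{t'}-\nu_j\le3\quad\Longrightarrow\quad\tau_{t'}-\tau_j\le Ca^4\qquad(j\le t'\le t).
\end{equation}

\textbf{Step 1: the writer barely affects the clock.} Let tape $i$ be open at time $t$. By the induction hypothesis the reader has never changed it, so
\begin{equation}\label{eq:tape}
q^t_{i,r}=a\sum_{j<t}A_{t,j}\,\phi(\nu_j-i)\,\phi(\tau_j-r)\,\theta'(q^j_{i,r}).
\end{equation}
Only times with $\nu_j>i-1\ge\nu_t-2$ contribute. Lemma~\ref{lem:weights}(i) gives $0\le q^t_{i,r}\le Ca\le1$. The same argument applies at earlier times. Thus $\theta(q_{i,r})=q_{i,r}$ and $\theta'(q_{i,r})=1$ whenever tape $i$ is open, at all times up to $t$.

At most two tapes have $\phi(\nu_t-i)\ne0$, and they are open. By~\eqref{eq:tape},
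\[
\partial_\tau W(\zeta_t)=a\sum_i\phi(\nu_t-i)\sum_{j<t}A_{t,j}\,\phi(\nu_j-i)\,\langle\varphi(\tau_j),\varphi'(\tau_t)\rangle.
\]
The inner product equals $\langle\varphi(\tau_j)-\varphi(\tau_t),\varphi'(\tau_t)\rangle$. By~\eqref{eq:slow}, it is $\bigO(a^4)$ for every contributing time. These times have weight at most $C$, so
\begin{equation}\label{eq:drag}
|\partial_\tau W(\zeta_t)|\le Ca^5.
\end{equation}
We also note that every piece of an open tape satisfies $v_{i,r}(\zeta_t)\le Ca^3-a^2<0$.

\textbf{Step 2: some piece is at least $ca^3$.} For $i\ge0$, let \emph{window} $i$ be the set of times $j<t$ with $\nu_j\in[i-\frac12,i+\frac12)$, and let $M_i$ be its weight. Call the window \emph{old} if $i+2\le\nu_t$. By Lemma~\ref{lem:weights}(i), the times outside old windows have weight at most $C$ and fronts at least $k_t-2$.

Suppose first that $k_t\le3$ and that the old windows have total weight less than one. Then~\eqref{eq:clock} gives $\tau_t\le Ca^4$, so $v_*(\zeta_t)\ge a^3/2$.

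In every other case, some old window $i_0\ge\nu_t-C$ has $M_{i_0}\ge c$. If $k_t\le3$, this follows from $\nu_t\le C$ and the pigeonhole principle. If $k_t\ge4$, apply Lemma~\ref{lem:weights}(ii) with $k=k_t-3$. The resulting times lie in old windows and have $N_j\ge k_t-4\ge N_t-6$. They occupy at most $C$ windows, and the pigeonhole principle applies again.

Choose an old window $i$ that maximizes $2^iM_i$. Since $i\le\nu_t\le i_0+C$, we have $M_i\ge2^{i_0-i}M_{i_0}\ge c$. Each old window $i'\ge i$ has $M_{i'}\le2^{i-i'}M_i$. Adding the windows that are not old,
\begin{equation}\label{eq:tail}
\sum_{i'\ge i}M_{i'}\le2M_i+C\le CM_i.
\end{equation}
Let $j_0$ be the first time in window $i$, and let $r\ge0$ be an integer nearest to $\tau_{j_0}$. For every $j$ in this window, \eqref{eq:slow} gives $|\tau_j-r|\le\frac12+Ca^4$. So $\phi(\tau_j-r)\ge\frac12$. Also $\phi(\nu_j-i)\ge\frac12$, and $\theta'(q^j_{i,r})=1$ because tape $i$ is open at time $j$.

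The writer's contributions to $q^t_{i,r}$ are all nonnegative, and those from window $i$ total at least $aM_i/4$. The reader subtracts at most $a^2A_{t,j}$ for each time $j$ with $\nu_j>i+1$, and nothing for other times. By~\eqref{eq:tail},
\[
q^t_{i,r}\ge aM_i/4-Ca^2M_i\ge aM_i/8.
\]
By~\eqref{eq:clock} and~\eqref{eq:tail}, we have $\tau_t-r+3\le Ca^4M_i+4\le CM_i$. Since the window is old, $\chi(i+2-\nu_t)=0$. Hence
\[
v_{i,r}(\zeta_t)\ge a^3M_i/8-Ca^4M_i\ge ca^3.
\]

\textbf{Step 3: the reader has slope $-a^4$.} Consider a ball of radius $Ca^2$ around $\zeta_t$ that contains $\hat\zeta_t$ in its interior. On this ball each piece varies by at most $Ca^4$. By Step~2, $V$ agrees there with the supremum of the pieces that are positive at $\zeta_t$.

If $v_{i,r}(\zeta_t)>0$, then $q^t_{i,r}>0$, and tape $i$ is closed by Step~1. There are finitely many such cells, since each earlier gradient has finite support. Each of them was written at some time $j<t$, so $\tau_t\ge\tau_j>r-1$. At $\hat\zeta_t$ the argument of $\psi$ in $v_{i,r}$ therefore exceeds one, and $\partial_\tau v_{i,r}=-a^4$. The piece $v_*$ has the same slope.

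Now $\nabla\widehat V(\zeta_t)$ is a convex combination of the gradients of these pieces at $\hat\zeta_t$. This proves~(ii) and gives $\partial_\tau\widehat V(\zeta_t)=-a^4$. By~\eqref{eq:drag}, $|\omega_t-a^4|\le Ca^6$, which completes the induction.
\end{proof}

\subsection{Comparing different trajectories}\label{app:compare}

We now fix $a$ and let the constants depend on it.

\textbf{Parts (a) and (b).} On $\R$ we have $\|\nabla N\|\le C$, so $\|\nabla H\|\le C$. Also $\langle\nabla H(x_t),u\rangle=\sqrt\alpha\,\omega_t\ge\sqrt\alpha\,a^4/2$. For~(b), use $N\le n+2$, $|Y|\le Cn$, $|W|\le C$ and $\widehat V\ge-C$ on $\R$, together with $H(x_0)\le a^3$.

\textbf{Part (c).} If $D\le1$, then $\|\nabla N\|\le C$ on the segment from $x$ to $x'$, by Lemma~\ref{lem:chain}. Thus $\nabla H$ is $C$-Lipschitz on that segment, and~\eqref{eq:whitney} follows.

Let $D\ge1$. The bound on the gradient difference follows from~(a). Let $N$ and $N'$ be the levels of the two points, and put $S=|N-N'|$. Since $\Phi$ is $C$-Lipschitz and $\|\nabla H(x)\|\le C$, the first expression in~\eqref{eq:whitney} is at most $C(D+S)$. Lemma~\ref{lem:chain} gives $S\le C(D+D^2)\le CD^2$. It remains to prove
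\begin{equation}\label{eq:ruler}
S\le C\sqrt J\,D.
\end{equation}
We may assume that $N'>N$ and $S\ge128$. Choose $l$ with $S/8<2^l\le S/4$, and let $b=\lfloor2^{-l}N\rfloor+2$. Then
\[
2^l>16,\qquad N<(b-1)2^l,\qquad(b+1)2^l<N'\le n+2.
\]
In particular the coordinate $y_{l,b}$ exists. Levels are nondecreasing, so no gradient on the trajectory to $x$ involves it. It is therefore zero at $x$.

Now consider the trajectory to $x'$. At least $2^{l-1}$ integers $k$ satisfy $|k-b2^l|\le2^{l-2}$. Each lies between $1$ and the front of $x'$, which is at least $N'-2$. A time $j$ with front $k-1$ or $k$ has $N_j\in[k-1,k+2]$, so $\phi(2^{-l}N_j-b)\ge\frac12$. Each time is counted for at most two values of $k$. By Lemma~\ref{lem:weights}(ii), these times have total weight at least $c2^l$.

The coordinate $y_{l,b}$ is nondecreasing along the trajectory. Either it reaches $2^l/\sqrt J$, or the factor $\theta'$ in its partial derivative is always one. In the second case it reaches at least $ca2^l/\sqrt J$. In both cases $D\ge c2^l/\sqrt J\ge cS/\sqrt J$, which is~\eqref{eq:ruler}.

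\textbf{Dimension.} If step sizes are at most $\bar\eta$, then $\tau_t\le n\bar\eta$ and $\nu_t\le Cn$. The writer touches only cells with $i\le Cn$ and $r\le n\bar\eta+1$. By Lemma~\ref{lem:clock}(ii), the reader touches only cells that were written. The other blocks have $\bigO(n)$ coordinates. This completes the proof of Lemma~\ref{lem:core}. \qed

\section{Proof of Lemma~\ref{lem:ext}}\label{app:ext}

Identify $x\in\R$ with $(x,0)$, and write $g_x=(\nabla H(x),0)$ and $M'=12M$. The closed convex set
\[
Q=\{v\in\X\times\reals:\|v\|\le4\Lambda,\ \langle v,(u,1)\rangle\ge\beta\}
\]
contains every $g_x$. Let $\sigma_Q(h)=\sup_{v\in Q}\langle v,h\rangle$.

\textbf{Step 1: upper and lower models.} For $x\in\R$ and $w\in\X\times\reals$, define
\begin{align*}
U_x(w)&=\sup_{v\in Q}\Bigl\{H(x)+\langle v,w-x\rangle-\frac{\|v-g_x\|^2}{2M'}\Bigr\},\\
\underline U_x(w)&=\inf_{v\in Q}\Bigl\{H(x)+\langle v,w-x\rangle+\frac{\|v-g_x\|^2}{2M'}\Bigr\}.
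\end{align*}
Their gradients are the projections of $g_x\pm M'(w-x)$ onto $Q$, so they are $M'$-Lipschitz. Both functions have value $H(x)$ and gradient $g_x$ at $w=x$.

We claim that $\underline U_{x'}\le U_x$ for all $x,x'\in\R$. If $x=x'$, take $v=g_x$ in both definitions. Otherwise take $v=g_x+2\rho\,(e,1)$, where $e=(x'-x)/D\in\X$. This vector lies in $Q$, because $1+2\sqrt2\le4$ and $\langle e,u\rangle+1\ge0$. It satisfies $\|v-g_x\|^2=8\rho^2$ and $\|v-g_{x'}\|^2\le16\rho^2$. Hence
\[
\underline U_{x'}(w)-U_x(w)\le H(x')-H(x)-\langle v,x'-x\rangle+\frac{12\rho^2}{M'}\le\rho D-2\rho D+\frac{\rho^2}{M}\le0.
\]
So $U=\inf_{x\in\R}U_x$ is finite. It inherits from the $U_x$ the inequalities
\begin{equation}\label{eq:U}
U(w+h)\le U(w)+\sigma_Q(h),\qquad U(w+h)+U(w-h)\le2U(w)+M'\|h\|^2.
\end{equation}

\textbf{Step 2: a smooth function between the models.} Let $\mathcal F$ be the family of real-valued $f\le U$ for which $f+\frac{M'}2\|\cdot\|^2$ is convex. It contains every $\underline U_x$. Let $\widetilde F$ be its pointwise supremum, which also belongs to $\mathcal F$. By~\eqref{eq:U}, for each $h$ the functions
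\[
w\mapsto\widetilde F(w+h)-\sigma_Q(h),\qquad w\mapsto\tfrac12\bigl(\widetilde F(w+h)+\widetilde F(w-h)-M'\|h\|^2\bigr)
\]
belong to $\mathcal F$. They are therefore at most $\widetilde F$, so $\widetilde F$ itself satisfies~\eqref{eq:U}.

The first inequality in~\eqref{eq:U} makes $\widetilde F$ $4\Lambda$-Lipschitz. Put $\Psi=\widetilde F+\frac{M'}2\|\cdot\|^2$. Then $\Psi$ is continuous and convex, and the second inequality makes $M'\|\cdot\|^2-\Psi$ convex. Such a $\Psi$ is differentiable and satisfies
\[
\|\nabla\Psi(w)-\nabla\Psi(w')\|^2\le2M'\langle\nabla\Psi(w)-\nabla\Psi(w'),w-w'\rangle
\]
by~\cite[Theorem~18.15]{bc}. Completing the square shows that $\nabla\widetilde F$ is $M'$-Lipschitz.

\textbf{Step 3: the three properties.} Property~(a) follows from $\underline U_x\le\widetilde F\le U_x$. For~(b), use $h=-t(u,1)$ in the first inequality of~\eqref{eq:U} for $\widetilde F$. We have $\sigma_Q(h)\le-t\beta$, and we let $t\downarrow0$. For~(c), note that $\beta\le\Lambda$, so $(0,\beta)\in Q$. Taking this $v$ in each $U_x$ shows that the affine function $(x,z)\mapsto\inf_\R H+\beta z-\Lambda^2/M$ is at most $U$. It therefore belongs to $\mathcal F$. \qed

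\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Apply Lemma~\ref{lem:core} with $n=\lfloor cB\rfloor\ge1$, where $c\le1$ is chosen below. Then apply Lemma~\ref{lem:ext} with $M=\Theta(1)$, $\Lambda=\Theta(\sqrt J)$ and $\beta=\Theta(\sqrt\alpha)$. By Lemma~\ref{lem:ext}(a) and induction, the $\alpha$-trajectories of $\widetilde F$ from $(x_0,0)$ agree with those of $H$ up to time $n$. Their points and gradients have $z=0$.

Put $\mu=2\eps/\beta$ and $\varrho=24M\mu/L$, and define
\[
F_1(w)=\mu\varrho\,\bigl(\widetilde F(w/\varrho)-H(x_0)\bigr),
\]
with starting point $\varrho\,(x_0,0)$. This rescaling maps $\alpha$-trajectories to $\alpha$-trajectories and multiplies step sizes by $24M/L$. The gradient of $F_1$ is $(L/2)$-Lipschitz. Its inner product with $\bar u=(u,1)/\sqrt2$ is at least $\sqrt2\,\eps$ everywhere. Since $\mu\varrho\le C\Delta/B$ and $J\le2n$, we have
\[
F_1(x,z)\ge2\eps z-\frac{Cn\Delta}{B},\qquad\|\nabla F_1\|^2\le\frac{CJ\eps^2}{\alpha}\le\frac{CnL\Delta}{B}.
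\]
Choose $c$ so that $F_1(x,z)\ge2\eps z-\Delta/8$ and $\|\nabla F_1\|^2\le L\Delta/4$.

We next truncate from below. Let $P(t)=t$ for $t\ge-3\Delta/4$. Let $P'$ rise linearly from $0$ to $1$ on $[-5\Delta/4,-3\Delta/4]$, and let $P=-\Delta$ to the left of this interval. Set $F=P\circ F_1$. Its gradient has Lipschitz constant at most $L/2+(2/\Delta)(L\Delta/4)=L$. It vanishes at the starting point, and $\inf F=-\Delta$ because $F_1$ is unbounded below along $-\bar u$. Moreover $F=F_1$ on the open set $\{F_1>-3\Delta/4\}=\{F>-3\Delta/4\}$, which proves~(ii).

On the slab $|z|\le\Delta/(4\eps)$ we have $F_1\ge-5\Delta/8$. Thus $F=F_1$ near the slab, and the trajectories are unchanged up to time $n$. Any point $x$ in the theorem lies on the hyperplane $z=0$, so $F(x)\ge-\Delta/8$. The ball of radius $\delta$ around it lies in the slab. Every convex combination of gradients from this ball has inner product at least $\sqrt2\,\eps$ with $\bar u$. This proves~\eqref{eq:fail}.

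Part~(i) follows from $J\le C\log B$ and Lemma~\ref{lem:core}(a). For~(iii), restrict $\R$ to trajectories with step sizes at most $\bar\eta=L\eta^{\max}/(24M)$, and apply Lemma~\ref{lem:ext} inside the subspace given by Lemma~\ref{lem:core}. \qed

\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

The oracle reveals the gradient so rarely that the momentum holds only a few gradients at a time.

\textbf{Step 1: the instance.} Let $B_1=L\Delta/\eps^2$. Take $F$ from Theorem~\ref{thm:main} with $1/\kappa$ in place of $\alpha$. This is allowed because $B_1/\kappa\ge B_1/(4\log B_1)$ is large. We obtain $n$ with $cB_1/\kappa\le n\le B_1$. Along the first $n$ steps of any $(1/\kappa)$-trajectory, gradients have norm at most $\Gamma=C\eps\sqrt\kappa$.

Let $\pi=\Gamma^2/\sigma^2$. If the constant in the hypothesis $\alpha\sigma^2\ge C\eps^2$ is large enough, then $\pi\le\alpha\kappa/16\le1/16$. With $\xi\sim\mathrm{Bernoulli}(\pi)$, define
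\[
g(x;\xi)=\nabla F(x)+(\xi/\pi-1)\,\mathrm{clip}_\Gamma(\nabla F(x)),
\]
where $\mathrm{clip}_\Gamma$ projects onto the ball of radius $\Gamma$. This oracle is unbiased, with variance at most $\Gamma^2/\pi=\sigma^2$. It equals $\xi\nabla F(x)/\pi$ whenever $\|\nabla F(x)\|\le\Gamma$. Set $T=\lfloor n/(16\pi)\rfloor$, which has the size claimed.

\textbf{Step 2: a good event.} Let $Z_t=\sum_{j\le t}(1-\alpha)^{t-j}\xi_j$. Consider the event that
\[
\xi_0=0,\qquad\sum_{t<T}\xi_t\le n,\qquad Z_t\le\kappa\ \text{ for all }t<T\text{ with }\xi_t=1.
\]
It depends only on the samples. Each of the first two conditions fails with probability at most $1/16$. The third always holds if $\kappa=1/\alpha$. Otherwise $\kappa=4\log B_1$. Using $e^v\le1+2v$ on $[0,1]$ and independence,
\[
\E[\xi_te^{Z_t}]\le\pi e^{1+2\pi/\alpha}\le\pi e^{1+\kappa/8}.
\]
So the third condition fails with probability at most $T\pi e^{1-7\kappa/8}\le1/16$. The event thus has probability at least $3/4$.

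\textbf{Step 3: reduction to a deterministic trajectory.} Work on this event and fix any learning rates. Since $g_0=0$, the two initializations of the momentum agree. Let $t_0<t_1<\dots<t_{k-1}$ be the times before $T$ with $\xi_t=1$, so that $k\le n$, and put $t_k=T$. The iterate equals $x_0$ up to time $t_0$.

We show by induction that $x_{t_0},\dots,x_{t_i},x_t$ is a $(1/\kappa)$-trajectory whenever $t_i<t\le t_{i+1}$. By the induction hypothesis, all iterates before time $t$ have gradient norm at most $\Gamma$. Hence $g_j=\xi_j\nabla F(x_j)/\pi$ for $j<t$. For $t_i<j<t$ we get $g_j=0$ and $m_j=(1-\alpha)^{j-t_i}m_{t_i}$. So $x_{t_i}-x_t$ is a nonnegative combination of $\nabla F(x_{t_i})$ and
\[
m_{t_i}=\frac\alpha\pi\sum_{i'\le i}(1-\alpha)^{t_i-t_{i'}}\nabla F(x_{t_{i'}}).
\]
In this sum the newest gradient has a fraction $1/Z_{t_i}\ge1/\kappa$ of the total coefficient. This is~\eqref{eq:traj} and completes the induction.

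All of $x_0,\dots,x_T$ therefore lie in an affine space to which Theorem~\ref{thm:main} applies. Finally, if $\eta_t,\gamma_t\le\eta^{\max}$, the merged steps have size at most $2T\eta^{\max}/\pi$, and Theorem~\ref{thm:main}(iii) gives a finite dimension. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\bar\eta=(1-\alpha)/(\alpha L)$, $y_t=x_t-g_t/L$ and $y_{-1}=x_0$. Then $x_{t+1}=y_t-\lambda_t\bar\eta m_t$. All second moments are finite by induction, since $\nabla F$ grows at most linearly. For the analysis only, we continue the run to time $2T$.

\textbf{Step 1: the momentum is small on average.} If $\lambda\sim\mathrm{Exp}(1)$ and $f$ has a Lipschitz derivative, integration by parts gives $\E[f(\lambda)-f(0)]=\E f'(\lambda)$. This is the exponential scaling identity of~\cite{zhangcut}. Together with smoothness and Assumption~\ref{as:var}, it yields
\begin{align*}
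\E[F(x_t)-F(y_{t-1})]&=-\bar\eta\,\E\langle\nabla F(x_t),m_{t-1}\rangle,\\
\E[F(y_t)-F(x_t)]&\le\frac{\sigma^2-\E\|\nabla F(x_t)\|^2}{2L},\\
\E\|m_t\|^2&\le(1-\alpha)^2\E\|m_{t-1}\|^2+2\alpha(1-\alpha)\E\langle\nabla F(x_t),m_{t-1}\rangle\\
&\qquad+\alpha^2\bigl(\E\|\nabla F(x_t)\|^2+\sigma^2\bigr).
\end{align*}
Put $\mathcal E_t=\E[F(y_t)+\|m_t\|^2/(2\alpha^2L)]$. The inner products cancel, as do the squared gradients, leaving
\[
\mathcal E_t\le\mathcal E_{t-1}-\frac{\E\|m_{t-1}\|^2}{2\alpha L}+\frac{\sigma^2}{L}.
\]
Summing over $0\le t<2T$ gives
\begin{equation}\label{eq:msum}
\frac1T\sum_{j=0}^{2T-2}\E\|m_j\|^2\le\rho^2:=\frac{2\alpha L\Delta}{T}+4\alpha\sigma^2.
\end{equation}
We choose the constants in the theorem so that $\rho\le\eps/40$.

\textbf{Step 2: a stationarity certificate.} Let $k=\lceil1/\alpha\rceil$. The condition on $\delta$ implies $1/\alpha\le\alpha L\Delta/\eps^2$, so $k\le T$. Let $t$ be uniform on $\{0,\dots,T-1\}$. By~\eqref{eq:msum}, $\E\|m_{t+i}\|\le\rho$ for $-1\le i<k$. Since $g_j=m_{j-1}+(m_j-m_{j-1})/\alpha$,
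\[
\frac1k\sum_{j=t}^{t+k-1}g_j=\frac1k\sum_{j=t}^{t+k-1}m_{j-1}+\frac{m_{t+k-1}-m_{t-1}}{\alpha k}.
\]
This vector has expected norm at most $3\rho$. The average of the $k$ noise terms has expected norm at most $\sigma/\sqrt k\le\rho$. Hence $\frac1k\sum_{j=t}^{t+k-1}\nabla F(x_j)$ has expected norm at most $4\rho$.

Next, $\|g_j\|\le(\|m_j\|+\|m_{j-1}\|)/\alpha$, and $\lambda_j$ is independent of $m_j$. Therefore
\[
\E\sum_{j=t}^{t+k-1}\|x_{j+1}-x_j\|\le\frac{3k\rho}{\alpha L}\le\frac{6\rho}{\alpha^2L}\le\frac{6\rho\delta}{\eps}.
\]
By Markov's inequality, with probability at least $1-10\rho/\eps\ge3/4$, the points $x_t,\dots,x_{t+k-1}$ lie within $\delta$ of $x_t$ and their average gradient has norm at most $\eps$. On this event $x_t$ is $(\delta,\eps)$-stationary. \qed

\end{document}
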